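\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Heavy}{\mathrm{Heavy}}
\newcommand{\Light}{\mathrm{Light}}
\newcommand{\Cells}{\mathcal{C}}

\title{Deterministic Approximate Counting for\\
Nondeterministic Automata in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
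We consider the problem of approximating, without randomness, the number of
words of a given length accepted by a nondeterministic automaton with $w$
states. A randomized polynomial-time scheme is known, but to our knowledge no
published deterministic algorithm avoids the exponential cost of the subset
construction. We give a deterministic $(1\pm\eps)$-approximation in time
$2^{\tilde O(w^{1/3})}$ when the word length, the alphabet size and $1/\eps$
are polynomial in $w$. The same bound holds for tree automata and for
two-terminal reliability in acyclic networks. We also obtain a pseudorandom
generator with seed length $\tilde O(w^{1/3})$ for nondeterministic automata,
and we extend deterministic almost-linear-time approximate counting of
orthogonal pairs among $N$ vectors from dimension $o(\log^2 N)$ to
$\log^{3-o(1)}N$. The main tool is the heavy/light decomposition that
Diakonikolas, Kane and Ren used to learn disjunctions agnostically.
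\end{abstract}

\section{Introduction}

A nondeterministic finite automaton (NFA) accepts a word if some run on that
word leads from an initial state to a final state. Accepting \emph{runs} can
be counted by multiplying matrices. Accepted \emph{words} are much harder to
count, because one word can have many runs. This problem, known as \#NFA, is
\#P-hard and complete for the class SpanL~\cite{AJ93}. It contains DNF
counting, and it underlies counting problems for path queries in graph
databases~\cite{ACJR21a}. We are interested in its approximate version.

\begin{definition}[Approximate \#NFA]\label{def:nfa}
The input is an NFA with $w$ states over an alphabet $\Sigma$, a length
$\ell\ge1$ in unary, and a rational $\eps\in(0,1/2]$. If the NFA accepts
exactly $K$ words of length $\ell$, the output must lie in
$[(1-\eps)K,(1+\eps)K]$.
\end{definition}

Kannan, Sweedyk and Mahaney~\cite{KSM95} gave a randomized quasi-polynomial
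algorithm for this problem. Arenas, Croquevielle, Jayaram and
Riveros~\cite{ACJR21a} gave a fully polynomial randomized scheme, whose
running time has since been improved (see, e.g.,~\cite{MCM24}).

Much less is known without randomness. For the special case of DNF formulas
there are deterministic quasi-polynomial algorithms~\cite{LV96,GMR13}. For
general automata, the only deterministic $(1\pm\eps)$-approximations we know of
are the exact methods: list all $|\Sigma|^\ell$ words, or apply the subset
construction and count paths in an automaton with $2^w$ states. Can a
deterministic algorithm avoid this exponential cost?

The closest earlier result concerns words of length two over a large
alphabet, where rejected words correspond to orthogonal pairs of vectors in
$\{0,1\}^w$. Chen and Wang~\cite{CW19} count such pairs deterministically, up
to additive error, in time $2^{\tilde O(\sqrt w)}$ per vector. They use
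low-rank approximations of the disjointness matrix, and such approximations
need rank $2^{\Omega(\sqrt w)}$~\cite{KS10}.

We answer the question for long words and relative error, with an exponent
below this square-root limit. For $L\ge1$ write
\[
\Lambda(w,L)=L+w^{1/3}L^{2/3}\log(2+w/L).
\]

\begin{theorem}[Main Result]\label{thm:main}
Approximate \#NFA can be solved deterministically in time
$2^{O(\Lambda(w,\,\log(w\ell/\eps)))}$ times a polynomial in the input length.
In particular, the time is $2^{\tilde O(w^{1/3})}$ when $\ell$, $|\Sigma|$ and
$1/\eps$ are polynomial in $w$.
\end{theorem}

The algorithm extends to two other problems that have randomized approximation
schemes: two-terminal reliability in directed acyclic
graphs~\cite{ABM24,FG24}, and counting the trees accepted by a tree
automaton~\cite{ACJR21b}. See Corollary~\ref{cor:dag} and
Theorem~\ref{thm:trees}.

For additive error, one set of test words works for all automata at once. We
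state this for \emph{programs}, which are automata whose transitions may
depend on the position (Definition~\ref{def:program}). They are also called
nondeterministic ordered read-once branching programs.

\begin{theorem}[Pseudorandom Generator]\label{thm:prg}
For all $w$, $\ell\ge2$ and $\eps\in(0,1/2]$ there is a map
$G:\{0,1\}^s\to\{0,1\}^\ell$, computable in time $\poly(s,\ell)$, with
\[
s=O\big(\Lambda(w,\log(\ell/\eps))\cdot\log\ell\big)
\]
and the following property. Every program of width $w$ and length $\ell$ over
$\{0,1\}$ accepts $G(u)$, for uniform $u$, with probability within $\eps$ of
the probability that it accepts a uniform word.
\end{theorem}

Applying a generator for deterministic programs to the subset automaton gives
seed length $\tilde O(w)$. Hitting sets for nondeterministic read-once
programs were constructed in~\cite{ABCR99}. They find an accepted word when
there are many, but they do not estimate the acceptance probability.

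We also improve the bound of Chen and Wang on their own problem. For constant
$\eps$, their algorithm runs in time $N^{1+o(1)}$ in dimension
$d=o(\log^2N)$.

\begin{theorem}[Orthogonal Pairs]\label{thm:ov}
Given two lists of $N$ vectors in $\{0,1\}^d$ and $\eps\in(0,1/2]$, the number
of orthogonal pairs can be computed deterministically to within $\eps N^2$ in
time $N\cdot 2^{O(\Lambda(d,\log(1/\eps)))}\cdot\poly(\log N)$. For constant
$\eps$ this is $N^{1+o(1)}$ whenever $d=o((\log N/\log\log N)^3)$.
\end{theorem}

\paragraph{Discussion}
The idea behind the exponent $1/3$ comes from the statistical query learner of
Diakonikolas, Kane and Ren~\cite{DKR25}. They observe that a disjunction
either contains a variable that is often true, which can then be guessed, or
is determined on much of the distribution by inputs of low weight, where a
polynomial of low degree approximates it. Lemma~\ref{lem:cells} is a
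deterministic form of their argument, arranged like the container algorithm of
Kleitman and Winston~\cite{KW82}. Chen, Patel and Servedio~\cite{CPS26}
obtained the same learning bound, and Patel~\cite{Pat26} used these learners
to separate statistical query learning from dimension complexity.

Related combinations of ideas appear in the DNF learner of Klivans and
Servedio~\cite{KS04}, and in the quantum protocol of Bottesch, Gavinsky and
Klauck~\cite{BGK15} for disjointness under product distributions, which builds
on~\cite{BFS86}. We use three further known techniques: shrinking a sample
space while preserving linear constraints~\cite{KM94}, compressing a dynamic
program after each layer~\cite{GKM11}, and the generator of Impagliazzo, Nisan
and Wigderson~\cite{INW94}.

Our contribution is to turn the decomposition into a deterministic sparsifier
with relative error and into a mixing lemma, and to connect both to
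nondeterministic automata. Without the decomposition, the same proofs give
exponent $1/2$. We have not seen that bound stated for automata, but it is the
natural baseline for our results. We do not obtain a polynomial-time scheme,
and we do not show that $1/3$ is optimal.

\subsection{Technical Overview}

\paragraph{Counting Algorithm}
The subset construction records, for each set $x$ of states, the number
$\mu(x)$ of prefixes that reach exactly $x$. A suffix determines the set $S$
of states from which it can reach a final state, and the whole word is
accepted exactly when $x$ meets $S$. So the rest of the computation uses $\mu$
only through its \emph{coverage function}, which maps $S$ to the total weight
of the sets that meet $S$.

We may therefore replace $\mu$ by any smaller weighted family whose coverage
function is within a factor $1\pm\delta$ everywhere. Reading a letter takes
nonnegative combinations of coverage values, so it does not increase relative
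error. Choosing $\delta$ of order $\eps/\ell$ lets us make this replacement
after every letter.

\paragraph{Sparsifier}
Random sampling produces such a family of polynomial size~\cite{BDF12}, but
checking it directly takes $2^w$ comparisons. We instead compute a short list
of linear statistics of $\mu$ that determine all coverage values
approximately. Linear programming then gives a family with the same statistics
and no more sets than there are statistics.

To find the statistics, fix a threshold $r$ and imagine revealing $S$ one
coordinate at a time. Call $x$ \emph{heavy} if it is not yet known to meet $S$
and has more than $r$ unrevealed elements. There are two cases.
\begin{enumerate}[leftmargin=*]
\item The heavy sets have noticeable weight. Then some coordinate lies in an
$r/w$ fraction of them, and we reveal it. If it belongs to $S$, that fraction
stops being heavy. This can happen only $\tilde O(w/r)$ times.
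\item The heavy sets have negligible weight. Every other undecided set meets
$S$ in at most $r$ elements, so a polynomial of degree $\tilde O(\sqrt r)$
approximately decides whether it meets $S$.
\end{enumerate}
For each possible outcome of this process we record the low-degree moments of
the light sets and the total weight of the heavy sets. The second statistic
forces the heavy sets to remain negligible in the \emph{new} family. With
$r\approx w^{2/3}$ there are $2^{\tilde O(w^{1/3})}$ statistics. They give
additive error, and we obtain relative error by repeating the construction at
$w$ scales.

\paragraph{Pseudorandom Generator}
The generator of~\cite{INW94} produces the two halves of a word from the
endpoints of a random edge of an expander. We need disjointness of the forward
and backward sets to be about as likely on an edge as on two independent
vertices. The decomposition writes both an approximation to disjointness and a
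pointwise bound on its error as combinations of $2^{\tilde O(w^{1/3})}$
rectangles. We apply the expander mixing lemma to each rectangle.

\paragraph{Organization}
Section~\ref{sec:prelims} collects notation and standard facts. We construct
the sparsifier in Section~\ref{sec:sparsifier} and use it for counting in
Section~\ref{sec:counting}. Section~\ref{sec:additive} proves
Theorems~\ref{thm:prg} and~\ref{thm:ov}. The appendices contain two deferred
proofs and two simple lower bounds.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Logarithms are to base $2$. We write $[w]=\{1,\dots,w\}$ and
$\binom{w}{\le k}=\sum_{j\le k}\binom wj$. For $x,S\subseteq[w]$ let
$Z(x,S)=\Ind[x\cap S=\emptyset]$. Changing $L$ by a constant factor changes
$\Lambda(w,L)$ by at most a constant factor.

\paragraph{Weighted Families}
A \emph{weighted family} $\mu$ assigns a weight $\mu(x)\ge0$ to each
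$x\subseteq[w]$, and is given by listing its support. We write $\mu(X)$ for
the total weight of a collection $X$ of sets, $\|\mu\|$ for the weight of all
sets, and $\langle x\rangle$ for the family that puts weight $1$ on $x$ alone.
The coverage function of $\mu$ is
\[
\cov_\mu(S)=\mu(\{x: x\cap S\ne\emptyset\}).
\]
We write $\nu\approx_\delta\mu$ if
$e^{-\delta}\cov_\mu(S)\le\cov_\nu(S)\le e^{\delta}\cov_\mu(S)$ for every $S$.
This relation is preserved by sums and by nonnegative scaling, and its errors
add under composition.

\paragraph{Programs}
For a relation $R\subseteq[w]^2$, let $R(x)$ be the image of $x$ and
$R^{-1}(S)$ the preimage of $S$. Then
\begin{equation}\label{eq:adjoint}
R(x)\cap S\ne\emptyset\iff x\cap R^{-1}(S)\ne\emptyset .
\end{equation}

\begin{definition}[Program]\label{def:program}
A program of width $w$ and length $\ell$ over $\Sigma$ consists of a start set
$A\subseteq[w]$, a final set $B\subseteq[w]$, and relations
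$R_{i,a}\subseteq[w]^2$ for $i\in[\ell]$ and $a\in\Sigma$. It accepts
$a_1\cdots a_\ell$ if $R_{\ell,a_\ell}(\cdots R_{1,a_1}(A)\cdots)$ meets $B$.
\end{definition}

An NFA with $w$ states is a program of width $w$ whose relations do not depend
on $i$. Empty transitions can first be removed without adding states.

\paragraph{Polynomials, Linear Programs and Expanders}
The following degree bound is due to~\cite{KLS96,BCWZ99}. A short proof,
including the bound on the coefficients, is in Appendix~\ref{app:proofs}.

\begin{fact}\label{fct:poly}
For integers $r,L\ge1$, one can compute in time $\poly(r,L)$ an integer
$D\le\min\{r,5\sqrt{rL}\}$ and rationals $a_0,\dots,a_D$ with $|a_j|\le2^j$
such that
\[
\Big|\sum_{j=0}^D a_j\binom zj-\Ind[z=0]\Big|\le 2^{-L}
\qquad\text{for } z=0,1,\dots,r.
\]
\end{fact}

\begin{fact}[see~\cite{Sch86}]\label{fct:lp}
If a rational system of $k$ linear equations has a nonnegative solution, then
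a nonnegative solution with at most $k$ nonzero entries can be found in
deterministic polynomial time.
\end{fact}

\begin{fact}[Explicit expanders; see~\cite{HH24}]\label{fct:expander}
For every $\lambda\in(0,1/2]$ there is $k=O(\log(1/\lambda))$ such that, for
every $s$, there is a map $\Gamma:\{0,1\}^s\times\{0,1\}^k\to\{0,1\}^s$,
computable in time $\poly(s,k)$, that is \emph{$\lambda$-mixing}: for all
$f,g:\{0,1\}^s\to\{0,1\}$ and uniform independent $u,v,y$,
\[
\big|\E[f(u)g(\Gamma(u,y))]-\E[f(u)g(v)]\big|\le\lambda .
\]
\end{fact}

\section{Deterministic Sparsifier for Coverage Functions}\label{sec:sparsifier}

This section proves the result on which the counting algorithms rest.

\begin{theorem}[Sparsifier]\label{thm:sparsifier}
For every $w$ and rational $\delta\in(0,1/2]$ there is an integer
$M=2^{O(\Lambda(w,\log(w/\delta)))}$ with the following property. Given a
weighted family $\mu$ with integer weights, a deterministic algorithm
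$\textsc{Sparsify}(\mu,\delta)$ returns a family $\nu\approx_\delta\mu$ that
is supported on at most $M$ nonempty sets and whose weights are integer
multiples of $1/M$. Its running time is polynomial in $M$ and the input
length.
\end{theorem}

We first set up the decomposition. Given $w$ and an integer $L\ge1$, put
\[
\eta=2^{-L},\qquad r=\min\{w,\lceil w^{2/3}L^{1/3}\rceil\},\qquad
t=\lceil wL/r\rceil .
\]
Take $D$ and $a_0,\dots,a_D$ from Fact~\ref{fct:poly}, and let
\[
m=\max\Big\{\binom w{\le t},\ 2^D\binom w{\le D}\Big\}.
\]
Then
\begin{equation}\label{eq:m}
m=2^{O(\Lambda(w,L))}.
\end{equation}
Indeed, if $L>w$ then $m\le4^w\le4^L$. Otherwise $h=w^{1/3}L^{2/3}$ lies in
$[1,w]$, and $t\le2h$ and $D\le8h$. Now~\eqref{eq:m} follows from
\[
\binom w{\le 8h}\le\Big(\frac wh\Big)^{8h}\sum_j\binom wj\Big(\frac hw\Big)^j
\le\Big(\frac wL\Big)^{16h/3}e^h .
\]

A \emph{cell} is a pair $C=(F,I)$ of disjoint subsets of $[w]$. We write
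$S\in C$ if $F\subseteq S\subseteq F\cup I$. Thus $F$ holds the coordinates
known to be in $S$, and $I$ holds the unrevealed ones. Define
\begin{align*}
\Heavy_C&=\{x: x\cap F=\emptyset,\ |x\cap I|>r\},\\
\Light_C&=\{x: x\cap F=\emptyset,\ |x\cap I|\le r\}.
\end{align*}

\begin{lemma}[Decomposition, after~\cite{DKR25}]\label{lem:cells}
For every weighted family $\mu$ there is a list $\Cells$ of at most $m$ cells
such that:
\begin{enumerate}[label=(\roman*)]
\item every $S\subseteq[w]$ lies in exactly one cell of $\Cells$;
\item $\mu(\Heavy_C)\le\eta\|\mu\|$ for every $C\in\Cells$;
\item for every $C=(F,I)\in\Cells$, every $S\in C$ and every $x\subseteq[w]$,
\[
\Big|Z(x,S)-\sum_{T\subseteq I\cap S,\ |T|\le D}a_{|T|}\,
\Ind[x\in\Light_C,\ T\subseteq x]\Big|\le\eta+\Ind[x\in\Heavy_C].
\]
\end{enumerate}
If $\mu$ is supported on $N$ sets, the list can be computed with
$Nm\cdot\poly(w)$ arithmetic operations.
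\end{lemma}

\begin{proof}
Let $\Cells$ be the output of $\textsc{Split}(\mu,\emptyset,[w])$ in
Algorithm~\ref{alg:sparsify}. Each recursive call shrinks $I$, and no set is
heavy when $I$ is empty. So the recursion has depth at most $w$. The two
children of a cell divide its sets $S$ according to whether $i\in S$, which
gives (i). Property (ii) is the stopping rule.

To count the cells, consider a call on $C=(F,I)$ that does not stop. Every
heavy set has more than $r$ elements in $I$, so
\[
\sum_{i\in I}\mu(\{x\in\Heavy_C: i\in x\})\ge r\,\mu(\Heavy_C).
\]
The heavy sets containing the chosen coordinate $i$ therefore have weight at
least $(r/w)\mu(\Heavy_C)$. A set that is heavy for either child is heavy for
$C$, and no set containing $i$ is heavy for the child
$(F\cup\{i\},I\setminus\{i\})$. By induction, every cell visited satisfies
\[
\mu(\Heavy_{(F,I)})\le(1-r/w)^{|F|}\|\mu\|\le e^{-r|F|/w}\|\mu\|.
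\]
When $|F|=t$, the right side is at most $\eta\|\mu\|$ and the call stops.
Hence $|F|\le t$ throughout. Distinct output cells have distinct sets $F$, by
(i) and because $F\in(F,I)$. So $|\Cells|\le\binom w{\le t}\le m$. There are
at most $(w+1)m$ calls, each using $N\cdot\poly(w)$ operations.

For (iii) there are three cases. If $x$ meets $F$, then it meets $S$, and both
$Z(x,S)$ and the sum are $0$. If $x\in\Heavy_C$, then the sum is $0$ and the
difference is at most $1$. If $x\in\Light_C$, then $x\cap S=x\cap I\cap S$ has
some size $z\le r$. The sum equals $\sum_ja_j\binom zj$, and
Fact~\ref{fct:poly} applies.
\end{proof}

The error in Lemma~\ref{lem:cells} is proportional to $\|\mu\|$, whereas
$\cov_\mu(S)$ may be exponentially smaller. As in the Karp--Luby
algorithm~\cite{KLM89}, we use the fact that a union of $w$ events is at most
$w$ times as likely as the likeliest of them. We decompose separately for each
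choice of the most frequent coordinate of $S$, keeping only the sets that
could matter for that choice.

\begin{algorithm}[t]
\caption{Deterministic Sparsification of a Coverage Function}
\label{alg:sparsify}
\begin{algorithmic}[1]
\Procedure{Sparsify}{$\mu,\delta$}
\State Set $L\gets\lceil\log(16w/\delta)\rceil$, which fixes $\eta,r,D,m$.
Set $M\gets\lceil12wm^2/\delta\rceil$.
\State Remove the empty set from $\mu$.
\State Number the coordinates so that
$\cov_\mu(\{1\})\le\dots\le\cov_\mu(\{w\})$.
\For{$j=1,\dots,w$}
\State Let $X_j=\{x:x\cap[j]\ne\emptyset\}$, and let $\mu_j$ be $\mu$
restricted to $X_j$.
\State Let $\Cells_j$ be the list output by
\Call{Split}{$\mu_j,\emptyset,[w]$}.
\State Declare $X_j$ a \emph{test}.
\For{$C=(F,I)\in\Cells_j$}
\State Declare $X_j\cap\Heavy_C$ a test.
\State Declare $\{x\in X_j\cap\Light_C:T\subseteq x\}$ a test, for each
$T\subseteq I$ with $|T|\le D$.
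\EndFor
\EndFor
\State\label{line:lp}Use Fact~\ref{fct:lp} to find $\nu'\ge0$ on the support
of $\mu$ with $\nu'(Y)=\mu(Y)$ for all tests $Y$.
\State \Return $\nu'$ with each weight rounded down to a multiple of $1/M$.
\EndProcedure
\Statex
\Procedure{Split}{$\mu,F,I$}
\If{$\mu(\Heavy_{(F,I)})\le\eta\|\mu\|$}
\State Output the cell $(F,I)$.
\Else
\State Choose $i\in I$ maximizing $\mu(\{x\in\Heavy_{(F,I)}:i\in x\})$.
\State Run \Call{Split}{$\mu,F\cup\{i\},I\setminus\{i\}$} and
\Call{Split}{$\mu,F,I\setminus\{i\}$}.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sparsifier}]
We begin with the size and running time of Algorithm~\ref{alg:sparsify}. There
are at most $w(1+m+m^2)\le3wm^2$ tests. The system in Line~\ref{line:lp} has
the nonnegative solution $\mu$, so $\nu'$ exists and is supported on at most
$3wm^2\le M$ sets. The bound on $M$ follows from~\eqref{eq:m}. The running
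time follows from Lemma~\ref{lem:cells} and Fact~\ref{fct:lp}.

For correctness, note that every coverage function vanishes at the empty set.
Fix a nonempty $S$. Let $j$ be its largest element, and let $C=(F,I)$ be the
cell of $\Cells_j$ that contains it. Let $\rho$ be either $\mu$ or $\nu'$.
Since $S\subseteq[j]$, every set that meets $S$ lies in $X_j$, so
\[
\cov_\rho(S)=\rho(X_j)-\sum_{x\in X_j}\rho(x)Z(x,S).
\]
Consider the number
\[
V=\rho(X_j)-\sum_{T\subseteq I\cap S,\ |T|\le D}a_{|T|}\,
\rho(\{x\in X_j\cap\Light_C:T\subseteq x\}).
\]
It involves only weights of tests, so it is the same for $\mu$ and $\nu'$.
Because $\rho$ is nonnegative, Lemma~\ref{lem:cells}(iii) gives
\[
|\cov_\rho(S)-V|\le\eta\,\rho(X_j)+\rho(X_j\cap\Heavy_C).
\]
The right side also involves only tests. We may therefore evaluate it at
$\mu$, where Lemma~\ref{lem:cells}(ii) bounds it by $2\eta\,\mu(X_j)$. By the
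numbering of the coordinates, and because $j\in S$,
\[
\mu(X_j)\le\sum_{i\le j}\cov_\mu(\{i\})\le w\,\cov_\mu(\{j\})
\le w\,\cov_\mu(S).
\]
Combining these bounds,
\[
|\cov_{\nu'}(S)-\cov_\mu(S)|\le4\eta w\,\cov_\mu(S)
\le(\delta/4)\cov_\mu(S).
\]

It remains to account for rounding. Let $\nu$ be the output. If
$\cov_\mu(S)=0$, then $\cov_\nu(S)=0$. Otherwise $\cov_\mu(S)\ge1$, since the
weights of $\mu$ are integers, and rounding changes the coverage by at most
$3wm^2/M\le\delta/4$. In both cases
$|\cov_\nu(S)-\cov_\mu(S)|\le(\delta/2)\cov_\mu(S)$. As
$e^{-\delta}\le1-\delta/2$ for $\delta\le1$, we get $\nu\approx_\delta\mu$.
\end{proof}

\section{Counting with Relative Error}\label{sec:counting}

We prove Theorem~\ref{thm:main} for programs with weighted letters. Suppose
that letter $a$ has a nonnegative integer weight $\pi_i(a)$ at position $i$.
The weight of a word is the product of the weights of its letters.

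\begin{theorem}[Counting for Programs]\label{thm:programs}
Given a program of width $w$ and length $\ell$, letter weights in binary, and
$\eps\in(0,1/2]$, the total weight of the accepted words can be computed
deterministically within a factor $1\pm\eps$, in time
$2^{O(\Lambda(w,\log(w\ell/\eps)))}$ times a polynomial in the input length.
\end{theorem}

Theorem~\ref{thm:main} is the case of unit weights. One step of the subset
construction is the linear map
\[
\Phi_i(\rho)=\sum_{x}\sum_{a\in\Sigma}\rho(x)\,\pi_i(a)\,
\langle R_{i,a}(x)\rangle .
\]
Algorithm~\ref{alg:count} alternates this step with sparsification. It
multiplies by $M$ in each round to keep the weights integral.

\begin{algorithm}[h]
\caption{Deterministic Approximate Counting}\label{alg:count}
\begin{algorithmic}[1]
\State Set $\delta\gets\eps/(2\ell)$ and $\nu_0\gets\langle A\rangle$. Take
$M$ from Theorem~\ref{thm:sparsifier}.
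\For{$i=1,\dots,\ell$}
\State $\nu_i\gets M\cdot\textsc{Sparsify}(\Phi_i(\nu_{i-1}),\delta)$.
\EndFor
\State \Return $M^{-\ell}\cov_{\nu_\ell}(B)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:programs}]
Let $\mu_0=\langle A\rangle$ and $\mu_i=\Phi_i(\mu_{i-1})$. Then $\mu_i(x)$ is
the total weight of the prefixes of length $i$ that reach exactly the set $x$.
The number we want is $\cov_{\mu_\ell}(B)$.

By~\eqref{eq:adjoint}, every family $\rho$ satisfies
\[
\cov_{\Phi_i(\rho)}(S)=\sum_{a\in\Sigma}\pi_i(a)\,
\cov_\rho\big(R_{i,a}^{-1}(S)\big).
\]
The coefficients are nonnegative, so $\rho\approx_\gamma\rho'$ implies
$\Phi_i(\rho)\approx_\gamma\Phi_i(\rho')$. By induction and
Theorem~\ref{thm:sparsifier}, $\nu_i$ has integer weights and
$\nu_i\approx_{i\delta}M^i\mu_i$. The output is therefore within a factor
$e^{\pm\eps/2}$, and hence $1\pm\eps$, of $\cov_{\mu_\ell}(B)$.

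Each call to \textsc{Sparsify} receives at most $M|\Sigma|$ sets. For $i\ge1$,
the family $\nu_i$ is supported on nonempty sets, so its total weight is
\[
\cov_{\nu_i}([w])\le2M^i\prod_{k\le i}\sum_a\pi_k(a).
\]
Thus all weights have bit length polynomial in $\log M$ and the input length.
The time bound follows from Theorem~\ref{thm:sparsifier}.
\end{proof}

\begin{corollary}[Reliability of Acyclic Networks]\label{cor:dag}
Suppose that each edge of a directed acyclic graph on $n$ vertices is present
independently with a given rational probability. The probability that a given
source can reach a given target can be computed deterministically within a
factor $1\pm\eps$, in time $2^{O(\Lambda(n,\log(n/\eps)))}$ times a polynomial
in the input length.
\end{corollary}

\begin{proof}
Sort the $\ell\le n^2$ edges by the topological position of their tails. The
edges of every directed path then appear in order. Define a program over
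$\{0,1\}$ whose states are the vertices, with the source as its start set and
the target as its final set. If the $i$-th edge is $(u,v)$, let $R_{i,0}$ be
the identity and $R_{i,1}=R_{i,0}\cup\{(u,v)\}$. The program accepts exactly
the edge sets that contain a path from the source to the target.

If the $i$-th edge has probability $\alpha_i/\beta_i$, set $\pi_i(1)=\alpha_i$
and $\pi_i(0)=\beta_i-\alpha_i$. Apply Theorem~\ref{thm:programs} and divide
by $\prod_i\beta_i$.
\end{proof}

The same method applies when two independent parts are combined at each step.
The following theorem is proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Counting for Tree Automata]\label{thm:trees}
Given a nondeterministic tree automaton with $w$ states, the number of
labeled, ordered, full binary trees with $\ell$ leaves that it accepts can be
computed deterministically within a factor $1\pm\eps$, in the time of
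Theorem~\ref{thm:main}.
\end{theorem}

\section{Pseudorandomness and Counting with Additive Error}\label{sec:additive}

The results of this section use Lemma~\ref{lem:cells} directly. For the
generator, the decomposition appears only in the analysis. It may therefore
depend on the program even though the generator does not.

\begin{lemma}[Mixing for Disjointness]\label{lem:mixing}
Fix $w$ and $L$, with $\eta$ and $m$ as in Section~\ref{sec:sparsifier}. Let
$\Gamma$ be $\lambda$-mixing on $\{0,1\}^s$, where $\lambda\le\eta/(2m^2)$.
For any maps $u\mapsto x_u$ and $v\mapsto S_v$ from $\{0,1\}^s$ to subsets of
$[w]$,
\[
\big|\E_{u,y}[Z(x_u,S_{\Gamma(u,y)})]-\E_{u,v}[Z(x_u,S_v)]\big|\le5\eta .
\]
\end{lemma}

\begin{proof}
Write $\E_\Gamma$ and $\E_\times$ for expectation under the two distributions
on pairs of sets. Apply Lemma~\ref{lem:cells} to the distribution $\mu$ of
$x_u$, and define
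\begin{align*}
\tilde Z(x,S)&=\sum_{C=(F,I)\in\Cells}\ \sum_{T\subseteq I,\ |T|\le D}
a_{|T|}\,\Ind[x\in\Light_C,\ T\subseteq x]\cdot\Ind[S\in C,\ T\subseteq S],\\
H(x,S)&=\sum_{C\in\Cells}\Ind[x\in\Heavy_C]\cdot\Ind[S\in C].
\end{align*}
By (i) and (iii), $|Z-\tilde Z|\le\eta+H$ everywhere. By (i), (ii) and
independence,
\[
\E_\times[H]=\sum_{C\in\Cells}\mu(\Heavy_C)\,\pr_v[S_v\in C]\le\eta .
\]
Each summand of $\tilde Z$ and $H$ is a multiple of an indicator of $x$ times
an indicator of $S$. The absolute values of the coefficients sum to at most
$m^2$ in $\tilde Z$ and at most $m$ in $H$. Mixing therefore gives
\[
|\E_\Gamma[\tilde Z]-\E_\times[\tilde Z]|\le\lambda m^2
\qquad\text{and}\qquad \E_\Gamma[H]\le\eta+\lambda m .
\]
By the triangle inequality,
\[
|\E_\Gamma[Z]-\E_\times[Z]|\le(2\eta+\lambda m)+\lambda m^2+2\eta\le5\eta .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
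By adding identity layers, which at most doubles the length, we may assume
$\ell=2^b$. Let $L=\lceil\log(5\ell/\eps)\rceil$. By~\eqref{eq:m}, we can
choose $\lambda=2^{-O(\Lambda(w,L))}$ with $\lambda\le\eta/(2m^2)$. Then
Fact~\ref{fct:expander} gives $k=O(\Lambda(w,L))$.

We use the construction of~\cite{INW94}. Let $\Gamma_i$ be $\lambda$-mixing on
$\{0,1\}^{1+ik}$, let $G_0$ be the identity on one bit, and let
$G_{i+1}(u,y)$ be the concatenation of $G_i(u)$ and $G_i(\Gamma_i(u,y))$. The
generator $G=G_b$ has seed length $1+bk$ and the stated running time.

We show by induction that $G_i$ has error at most $5\eta(2^i-1)$ on every
program of width $w$ and length $2^i$. This is clear for $i=0$. Take a program
of length $2^{i+1}$. Let $x_u$ be the set of states that its first half
reaches on $G_i(u)$. Let $S_v$ be the set of states from which its second half
can reach a final state on $G_i(v)$. The program rejects the concatenation of
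these words exactly when $Z(x_u,S_v)=1$.

By Lemma~\ref{lem:mixing}, replacing $\Gamma_i(u,y)$ by an independent seed
$v$ changes the acceptance probability by at most $5\eta$. For each fixed $v$,
the first half is a program with final set $S_v$. So replacing $G_i(u)$ by a
uniform word costs at most $5\eta(2^i-1)$. For each fixed value of that word,
the second half is a program with a fixed start set, and replacing $G_i(v)$
costs at most the same amount. The total is $5\eta(2^{i+1}-1)$. At $i=b$ the
error is at most $5\eta\ell\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ov}]
View the vectors as subsets of $[d]$, and let $\mu$ be the first list with
unit weights. Apply Lemma~\ref{lem:cells} with $w=d$ and
$L=\lceil\log(2/\eps)\rceil$. Tabulate $\mu(\{x\in\Light_C:T\subseteq x\})$
for every cell $C=(F,I)$ and every $T\subseteq I$ with $|T|\le D$. The table
has at most $m^2$ entries, and each takes one pass over the list.

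For each $S$ in the second list, find its cell $C=(F,I)$ and compute
\[
\sum_{T\subseteq I\cap S,\ |T|\le D}a_{|T|}\,
\mu(\{x\in\Light_C:T\subseteq x\}).
\]
By (ii) and (iii), this is within $2\eta N\le\eps N$ of the number of sets in
the first list that are disjoint from $S$. Return the sum of these $N$
estimates. The running time is $N\cdot\poly(m,d,L,\log N)$,
and~\eqref{eq:m} gives the stated bound.
\end{proof}

\section{Conclusions and Open Problems}

We showed that the words accepted by an NFA can be counted approximately and
deterministically in time $2^{\tilde O(w^{1/3})}$, far below the cost of the
subset construction. For programs, this determines which accuracies allow
subexponential time under the Exponential Time Hypothesis. The bound of
Theorem~\ref{thm:programs} is $2^{o(w)}$ times a polynomial whenever
$\log(\ell/\eps)=o(w)$, and Proposition~\ref{prop:eth} rules out such a bound
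at $\eps=2^{-cw}$ for every constant $c>0$.

The main remaining question is whether a deterministic polynomial or
quasi-polynomial scheme exists. Algorithm~\ref{alg:count} uses the sparsifier
as a black box, so a faster deterministic construction of smaller sparsifiers
would improve it directly. It would also be interesting to treat context-free
grammars and read-once programs without a fixed variable order. In those
models, no single split of the input serves all accepting computations.

\appendix
\section*{Appendix}

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Fact~\ref{fct:poly}]
If $L\ge r$, take $D=r$ and $a_j=(-1)^j$, which gives error $0$. Otherwise,
let $k$ be the least odd positive integer with $k^2\ge6r/L$, and let $T_k$ be
the Chebyshev polynomial of degree $k$. It is odd, it is bounded by $1$ in
absolute value on $[-1,1]$, and $|T_k'(0)|=k$. Hence
\[
Q(z)=\bigg(\frac{T_k(\sqrt{z/r})}{k\sqrt{z/r}}\bigg)^2
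\]
is a rational polynomial in $z$ of degree $k-1$. It satisfies $Q(0)=1$ and
$0\le Q(z)\le L/(6z)$ for $0<z\le r$. Put
\[
P(z)=Q(z)^L\prod_{i=1}^L(1-z/i).
\]
Then $P(0)=1$, and $P$ vanishes at $1,\dots,L$. For integers $L<z\le r$,
\[
|P(z)|\le\Big(\frac L{6z}\Big)^L\binom{z-1}L\le\Big(\frac e6\Big)^L\le2^{-L}.
\]
The degree of $P$ is $kL\le\sqrt{6rL}+2L\le5\sqrt{rL}$.

Newton's formula gives $P(z)=\sum_{j\le kL}a_j\binom zj$, where
$a_j=\sum_{i\le j}(-1)^{j-i}\binom jiP(i)$. Terms with $j>r$ vanish at
$z=0,\dots,r$, so we may stop at $D=\min\{r,kL\}$. For $j\le r$ we have
$|a_j|\le2^j$, because $|P(i)|\le1$ for $i=0,\dots,r$. All of these numbers
can be computed in time $\poly(r,L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
The automaton has a final set $B$ and, for each label $a$, a leaf set
$A_a\subseteq[w]$ and a relation $\Delta_a\subseteq[w]^3$. A leaf labeled $a$
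reaches the set $A_a$. A node labeled $a$ whose children reach $x$ and $x'$
reaches
\[
\Delta_a(x,x')=\{q:(p,p',q)\in\Delta_a\text{ for some }p\in x,\ p'\in x'\}.
\]
A tree is accepted if the set reached at its root meets $B$. Define the
bilinear operation
\[
\rho*\rho'=\sum_{a,x,x'}\rho(x)\rho'(x')\,\langle\Delta_a(x,x')\rangle .
\]
Let $\mu_1=\sum_a\langle A_a\rangle$ and
$\mu_k=\sum_{j=1}^{k-1}\mu_j*\mu_{k-j}$. Then $\mu_k(x)$ counts the trees with
$k$ leaves that reach exactly $x$, and we want $\cov_{\mu_\ell}(B)$.

For fixed $a$ and $x'$, the set $\Delta_a(x,x')$ is the image of $x$ under a
relation. By~\eqref{eq:adjoint}, $\cov_{\rho*\rho'}(S)$ is therefore a
nonnegative combination of values of $\cov_\rho$, with coefficients that do
not depend on $\rho$. The same holds for $\rho'$. So if
$\sigma\approx_\gamma\rho$ and $\sigma'\approx_{\gamma'}\rho'$, then
$\sigma*\sigma'\approx_{\gamma+\gamma'}\rho*\rho'$.

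Let $\delta=\eps/(2\ell)$ and $\nu_1=\mu_1$. For $k=2,\dots,\ell$ compute
\[
\nu_k=M\cdot\textsc{Sparsify}\Big(\sum_{j=1}^{k-1}\nu_j*\nu_{k-j},\
\delta\Big).
\]
We claim that $\nu_k\approx_{(k-1)\delta}M^{k-1}\mu_k$. This holds for $k=1$.
If it holds below $k$, then the family passed to \textsc{Sparsify} has integer
weights and is $\approx_{(k-2)\delta}M^{k-2}\mu_k$, so it holds for $k$.
Return $M^{1-\ell}\cov_{\nu_\ell}(B)$.

Each call receives at most $\ell|\Sigma|(M+|\Sigma|)^2$ sets. There are at
most $(2|\Sigma|)^{2\ell}$ trees with any given number $k\le\ell$ of leaves,
so the weights have $O(\ell\log(M|\Sigma|))$ bits. The time bound follows from
Theorem~\ref{thm:sparsifier}.
\end{proof}

\section{Lower Bounds for Fixed Tests and for High Accuracy}

The tests in Algorithm~\ref{alg:sparsify} depend on the input family. This is
necessary for any exponent below $1/2$.

\begin{proposition}
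Let $\phi_1,\dots,\phi_K$ be real functions on the subsets of $[w]$. Supposethat any two probability distributions that agree on the expectation of every
$\phi_i$ have coverage functions within $1/4$ of each other. Then
$K+1\ge2^{\Omega(\sqrt w)}$.
\end{proposition}

\begin{proof}
Let $V$ be the span of $1,\phi_1,\dots,\phi_K$. Suppose that $Z(\cdot,S)$ is
at distance $\gamma>0$ from $V$ in the supremum norm. By duality there is
$\psi\perp V$ with $\|\psi\|_1=1$ and $\sum_x\psi(x)Z(x,S)=\gamma$. Twice the
positive part and twice the negative part of $\psi$ are probability
distributions. They agree on every $\phi_i$, and their coverages at $S$ differ
by $2\gamma$. Hence $\gamma\le1/8$ for every $S$.

So the matrix $(Z(x,S))_{x,S}$ is entrywise within $1/8$ of a matrix of rank
at most $K+1$. Every such matrix has rank $2^{\Omega(\sqrt w)}$~\cite{KS10}.
\end{proof}

\begin{proposition}\label{prop:eth}
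Assume the Exponential Time Hypothesis and fix $c>0$. No deterministic
algorithm approximates the number of words accepted by a program over
$\{0,1\}$, of width $w$ and length at most $w$, within a factor $1\pm2^{-cw}$
in time $2^{o(w)}$.
\end{proposition}

\begin{proof}
By the sparsification lemma~\cite{IPZ01}, the hypothesis implies that, for
some constant $c'$, satisfiability of 3-CNF formulas with $n$ variables and at
most $c'n$ clauses cannot be decided in time $2^{o(n)}$.

Given such a formula, create one state for each clause, and make all of these
states initial and final. Let $R_{i,a}$ be the identity restricted to the
clauses that are not satisfied by setting variable $i$ to $a$. The program
accepts exactly the assignments that falsify the formula. Add unused states
until $w\ge\max\{n,(n+2)/c\}$, so that $w=O(n)$. Relative error
$2^{-cw}\le2^{-n-2}$ distinguishes $2^n$ accepted words from at most $2^n-1$,
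and so decides satisfiability.
\end{proof}

\end{document}
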